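# Invariance, Feedback, and Strategic Stability in Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patient Bayesian learning can violate forward induction and iterated weak dominance, and its predictions vary with how a game is presented. This paper shows that the second fact can be used to undo the first. Consider a finite two-player game with perfect recall and generic payoffs, and call a prior *regular* if it is within constant multiples of a product of Dirichlet densities. If an equilibrium outcome fails the Kohlberg–Mertens tests of iterated dominance and forward induction, then there is an extensive form with the same reduced normal form in which no regular prior makes it patiently stable. Moreover, adding redundant strategies, two bystanders, and suitable terminal node partitions produces a single game whose patiently stable outcomes, under every regular prior, are exactly the Mertens-stable outcomes of the original game. Any larger set of perfect equilibrium outcomes can be obtained in the same way. The constructions depend on the payoffs but not on the priors.

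**Keywords:** learning in games, strategic stability, invariance, forward induction, iterated dominance

## 1 Introduction

Strategic stability and steady-state learning offer two ways to choose among Nash equilibria. Stability (Kohlberg and Mertens (1986), Mertens (1989)) keeps the outcomes that withstand exogenous trembles. In the learning model of Fudenberg and Levine (1993), off-path play comes instead from the experiments of Bayesian agents. Clark, Fudenberg, and He (2022), hereafter CFH, identify two differences between the approaches. First, the *patiently stable* outcomes, which arise as agents become long-lived and then patient, can violate iterated weak dominance and forward induction. Second, these outcomes are not invariant, since games with the same normal form can give different feedback.

This paper shows that the second difference can be used to remove the first. The results apply to finite two-player games with perfect recall and generic payoffs. They assume *regular* priors, meaning priors within constant multiples of a product of Dirichlet densities. Such priors can be correlated and can be arbitrarily confident in any given equilibrium.

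Proposition 1 uses only Kohlberg and Mertens's notion of equivalent games. Suppose an outcome can be upset by repeatedly deleting weakly dominated strategies and inferior replies. Then there is an extensive form with the same reduced normal form, and with terminal nodes observed, in which no regular prior makes that outcome patiently stable.

Proposition 2 is the main result. It also allows coarser feedback and two *bystanders*, extra players who cannot change the mixed strategies available to the original players or the payoffs from them. There is a single such presentation of the game in which, for every regular prior, the patiently stable outcomes are exactly the Mertens-stable outcomes. In particular, an outcome that can be learned from some regular prior in each presentation must be Mertens stable. The same construction delivers any set of perfect equilibrium outcomes that contains the stable ones. Presentation alone can therefore move the predictions of learning anywhere between stability and perfection.

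Earlier links between this learning model and stability focus on signaling games (Fudenberg and He (2018), Clark and Fudenberg (2021)). The closest is Fudenberg and He (2026b), which treats experiments as trembles that depend on the receiver's response. It shows that in generic signaling games with independent priors, when planning horizons are comparable to lifetimes, the learning outcomes include all Mertens-stable outcomes. They can also include outcomes that fail even the Intuitive Criterion. The results here exclude the unstable outcomes and cover general two-player trees, at the price of choosing the presentation. Their starting point is the example in Section 6.4 of CFH, where withholding feedback induces experiments that destroy an equilibrium.

The static ideas owe much to Govindan and Wilson. They show for generic two-player games that invariance and backward induction imply forward induction (2009). They also show that admissibility, quasi-perfection, and invariance to adding strategies and players imply Mertens stability (2012). The notion of a presentation, and the idea of using redundant strategies and outside players to generate trembles, come from those papers. Their theorems cannot be applied here, because patient stability does not imply backward induction (Fudenberg and Levine (2006)).

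## 2 Informal Overview

A *probe* is a redundant strategy that follows the equilibrium with high probability, deviates otherwise, and shows its user the opponent's strategy. An agent who simply follows the equilibrium sees any deviation or probe by her opponent. She does not see how an opponent who follows the equilibrium would have answered a deviation of her own.

Suppose some deviation would be profitable against some possible answer. A patient agent then experiments many times. All experiments reveal the same thing, so she picks the cheapest. Her opponents see enough experiments over their lives to outweigh any regular prior, and they best respond to what they see. The experiments thus work like trembles, and their direction is set by the available probes.

With a fixed menu of probes, this is enough for iterated dominance and forward induction. For Mertens stability, the direction must be able to vary with the state of play, and the bystanders supply this dependence. They are ordinary Bayesian learners who are paid for accurate forecasts, and their forecasts determine which deviations the probes make.

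## 3 An Example

The first three rows below are the game in Figure 1 of CFH. Player 2 moves only if player 1 does not choose **Out**, and does not see player 1's choice when he moves. Both players observe the terminal node.

| | **L** | **R** |
|---|---|---|
| **Out** | 0, 0 | 0, 0 |
| **In1** | −1, −1 | −1, 1 |
| **In2** | 2, 1 | −5, −1 |
| **Try** | 0.2, 0.1 | −0.5, −0.1 |

CFH show that (**Out**, **R**) is patiently stable in the three-row game. Pessimistic agents experiment with the dominated strategy **In1**, which looks cheaper than **In2**, and this justifies **R**.

The added strategy **Try** is the mixture of **Out** and **In2** with weights 9/10 and 1/10, so the reduced normal form is unchanged. But **Try** reveals as much as **In1** and always pays more. Player 2 now meets only **In2** and **Try**, and learns to play **L**.

**Claim 1.** *In the four-row game, (**In2**, **L**) is the only patiently stable outcome under any regular prior.*

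The proof is in Appendix A.3.

## 4 The Learning Model

### 4.1 Steady States and Patient Stability

The model is that of CFH. Each role in a finite stage game with perfect recall is filled by a unit mass of agents, who are randomly matched every period. Agents survive with probability $\gamma<1$ and discount by $\delta<1$. After a match, an agent sees the cell of her *terminal node partition* that was reached, and this cell determines her payoff.

Agents in each role start with a common prior over the other roles' behavior strategies, which they take to be constant. The priors are **regular** if each has a density that lies between two positive multiples of a product of Dirichlet densities, with one factor for each information set of the other players. This is Assumption 1 of Fudenberg and He (2026a), who show that without some such restriction even Nash equilibrium can fail.

For each $(\delta,\gamma)$, fix an optimal deterministic policy for each role. The results hold however ties are broken. Given a mixed profile $\pi$, the *aggregate response* $\mathscr R_i^{\delta,\gamma}(\pi)$ is the distribution of the strategy used by a role-$i$ agent whose age is $t$ with probability $(1-\gamma)\gamma^t$ and whose past opponents were drawn independently from $\pi_{-i}$. This map is continuous in $\pi$, and its fixed points are the *steady states*.

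A profile is **patiently stable** under given priors if it equals $\lim_j\lim_k\pi_{j,k}$, where $\pi_{j,k}$ is a steady state for $(\delta_j,\gamma_{j,k})$, $\lim_k\gamma_{j,k}=1$ for each $j$, and $\delta_j\to1$. Such profiles exist by compactness.

### 4.2 Presentations

Let $\Gamma$ be a finite two-player tree with perfect recall, terminal nodes $Z$, and payoffs $u\in\mathbb R^{Z}\times\mathbb R^Z$. Any moves of Nature have known, positive probabilities. Write $S_i$ for the pure strategies, $\Sigma_i=\Delta(S_i)$, $\Sigma=\Sigma_1\times\Sigma_2$, and $o(\sigma)\in\Delta(Z)$ for the outcome of $\sigma$. Throughout, $j$ is the opponent of $i$, and $|\cdot|$ is the $\ell^1$ norm. Payoffs are extended bilinearly and list the player's own strategy first.

**Definition 1.** A **presentation** of $\Gamma$ is a stage game played by the *insiders* 1 and 2 and possibly by some *bystanders*. It comes with maps $f_i$ that send a pure strategy of insider $i$ and a pure profile of the bystanders to an element of $\Sigma_i$. These maps are extended multilinearly and must satisfy two conditions.

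1. For each $s_i\in S_i$, insider $i$ has a strategy that is sent to $s_i$ whatever the bystanders do.
2. At every mixed profile $\pi$, the insiders' payoffs are those of $f(\pi)=(f_1(\pi),f_2(\pi))$ in $\Gamma$.

The *outcome* of $\pi$ is $o(f(\pi))$.

Every presentation has the same Nash outcomes as $\Gamma$. A presentation without bystanders also has the same reduced normal form.

### 4.3 Conforming Strategies and Deviations

The following decomposition is similar to those in Govindan and Wilson (2012) and Pahl and Pimienta (2025). Fix a Nash outcome $P$ with support $Z^0$ and payoffs $(v_1,v_2)$. An information set or action is *on path* if it has positive probability under $P$. A pure strategy **conforms** if it takes an on-path action at every on-path information set that it does not itself preclude. Let $S_i^0$ be the conforming strategies and $D_i=S_i\setminus S_i^0$ the **deviations**.

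The **plan** of a measure on $S_i^0$ lists, for each $z\in Z^0$, the weight of the strategies that allow $z$. Conforming strategies with the same plan form a **class**, so members of a class differ only off path. When both players conform, play ends in $Z^0$ and depends only on their plans.

The outcome $P$ comes from a unique pair of plans $(x_1^*,x_2^*)$. Let $Y_i\subseteq\Delta(S_i^0)$ be the strategies with plan $x_i^*$. Then $o(\sigma)=P$ if and only if $\sigma\in Y_1\times Y_2$, and every conforming strategy of $i$ earns $v_i$ against $Y_j$.

The **cost** of $d\in D_i$ at $y\in Y_j$ is
$$c_i(d,y)=v_i-u_i(d,y).$$
We identify $d$ with a unit vector and extend costs linearly to vectors $\tau\in\mathbb R_+^{D_i}$. Player $i$ is **tempted** if some deviation has negative cost at some $y\in Y_j$.

A strategy in $S_j^0$ **answers** $\tau$ if it maximizes $u_j(\cdot,\tau)$ within its class. Let $B_j(\tau)$ be the set of $y\in Y_j$ that use only such strategies. This correspondence has a closed graph and nonempty convex values.

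## 5 Invariance, Forward Induction, and Dominance

**Definition 2.** Starting from the normal form of $\Gamma$, delete pure strategies one at a time. Each deleted strategy must, in the game that remains, either be weakly dominated by a mixed strategy or fail to be a best reply in every equilibrium with outcome $P$. The outcome $P$ **passes the deletion test** if it is still a Nash outcome after every such sequence of deletions.

This combines the iterated dominance and forward induction requirements of Kohlberg and Mertens (1986), applied in any order.

**Proposition 1.** *For every two-player tree $\Gamma$ and Lebesgue-almost all payoffs, the following holds. If a Nash outcome $P$ fails the deletion test, then there is a two-player extensive form with the same reduced normal form as $\Gamma$, and with terminal nodes observed, in which $P$ is not a patiently stable outcome under any regular priors.*

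The extensive form is a **menu game**. Fix a player $i$, a strategy $s^0\in S_i^0$, and a finite set $M$ of nonzero vectors $m\in\mathbb R_+^{D_i}$ with $|m|<1$.

1. Player $i$ chooses either a strategy in $S_i$, which she is said to play *plain*, or a *probe* $m\in M$. The probe stands for $(1-|m|)s^0+m$.
2. Without seeing this, player $j$ chooses one of his deviations or one of his classes.
3. If $j$ chose a class and $i$ chose a deviation or a probe, then $j$ picks a member of that class. He learns only that he has been asked to move again.

Payoffs are the corresponding expected payoffs in $\Gamma$.

If $i$ is tempted and $P$ is patiently stable in this game, then $j$ must answer a mixture of the cheapest probes and must still deter every deviation. Appendix A.3 shows that if this is possible for all menus, it remains possible after each deletion.

## 6 Feedback and Strategic Stability

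### 6.1 Stable Outcomes

Let $\Omega_\varepsilon$ be the set of trembles $\eta\in\mathbb R_+^{S_1}\times\mathbb R_+^{S_2}$ with $|\eta_1|,|\eta_2|\le\varepsilon$. A profile $\sigma$ is an *$\eta$-equilibrium* if each $\sigma_i-\eta_i$ is nonnegative and supported on best replies to $\sigma_j$. Let
$$E=\{(\eta,\sigma)\in\Omega_\varepsilon\times\Sigma:\ \sigma\text{ is an }\eta\text{-equilibrium and }|o(\sigma)-P|\le r\},$$
and let $\partial E$ be the part of $E$ that lies over $\partial\Omega_\varepsilon$.

**Definition 3.** The outcome $P$ is **stable** if, for all small $r>0$ and then all small $\varepsilon>0$, the projection $(E,\partial E)\to(\Omega_\varepsilon,\partial\Omega_\varepsilon)$ induces a nonzero map in integer cohomology.

This is Mertens's essentiality condition, applied to the whole graph near $P$. The relative cohomology is a direct sum over the finitely many components of $E\setminus\partial E$. So when there are finitely many Nash outcomes, the stable outcomes are the outcomes of the stable sets of Mertens (1989).

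An essential projection is onto. Hence a stable outcome withstands all small trembles, as Kohlberg and Mertens require. In particular it is **perfect**, meaning that it is the outcome of a normal-form perfect equilibrium.

**Proposition 2.** *For every two-player tree $\Gamma$ and Lebesgue-almost all payoffs, the following holds. Let $\mathcal O$ be any set of perfect outcomes that contains all the stable outcomes. Then $\Gamma$ has a presentation, with two bystanders and suitable terminal node partitions, in which the set of patiently stable outcomes equals $\mathcal O$ under all regular priors. In particular, there is one in which this set is exactly the set of stable outcomes.*

### 6.2 The Bystander Game

Choose $r_0>0$ so that distinct Nash outcomes are more than $4r_0$ apart. The construction also uses the following objects, which Appendix A.5 specifies:

- a compact convex set $W$;
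- a finite grid $G\subset\Sigma\times W$ that comes within Euclidean distance $\omega$ of every point of $\Sigma\times W$;
- a map $\psi:G\to W$, tremble maps $\tau_1,\tau_2$, and a weight $\lambda\in(0,1/2)$.

The four players move simultaneously.

*Strategies.* Bystanders 3 and 4 choose $k_3,k_4\in G$. A grid point $(\sigma,w)$ **points to** the Nash outcome $P$ if $|o(\sigma)-P|\le r_0$. Insider $i$ chooses a *base* $s_i\in S_i$ and whether to play it plain or as a probe. Playing it plain stands for $s_i$. If $k_{i+2}$ points to an outcome at which $i$ has deviations, the probe stands for
$$(1-\lambda)s_i+\lambda\,\tau_i(k_{i+2}),$$
where $\tau_i(k_{i+2})$ is a mixture of those deviations. Otherwise the probe stands for $s_i$.

*Payoffs.* The insiders receive their expected payoffs in $\Gamma$. Each $f_i$ depends on a different bystander, so Definition 1 is satisfied. Bystander 3 receives $-\|k_3-(s_1,s_2,\psi(k_4))\|^2$ and bystander 4 receives $-\|k_4-k_3\|^2$, where the norm is Euclidean.

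*Feedback.* Everyone observes the whole profile, with one exception. Suppose both bystanders point to $P$, and insider $i$ plays plain a strategy that conforms to $P$. Then she sees the bystanders' choices but only the **label** of $j$'s choice. If $j$'s base conforms to $P$, the label gives its class and whether $j$ probed. Otherwise the label is $j$'s whole choice. This information determines her payoff.

The proof of Proposition 2 has two parts. If $P$ is unstable, some continuous rule for choosing trembles as a function of the state is consistent with no perturbed equilibrium near $P$. We have the bystanders simulate the perturbed game under this rule, while the insiders' learning supplies the off-path best replies. Steady states converging to $P$ would then yield an equilibrium that does not exist. If instead $P\in\mathcal O$, the bystanders adjust the trembles so as to hold the off-path replies near those of a perfect equilibrium with outcome $P$.

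## 7 Conclusion

In generic two-player games with regular priors, the gap between patient learning and strategic stability can be closed by changing how the game is presented. The agents need not know each other's payoffs or reason about what a deviation means. It is enough that the right experiments are cheap and that opponents see them.

The results have limits. The presentations are tailored to the payoffs, and the bystander game can be very large. The proofs take lifetimes to infinity before patience. We have not shown that bystanders are needed for Proposition 2, or that a stable outcome is patiently stable in every presentation. Games with three or more players also remain open. There the shortage of data identified by CFH is a further obstacle, since a player may need to see two opponents deviate in the same match.

# Appendix

## A Omitted Proofs

### A.1 Classes and Generic Payoffs

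Fix a Nash outcome $P$. Let $X_i$ be the polytope of plans of strategies in $\Delta(S_i^0)$, and let $V_i$ be the linear space parallel to it. The plan $x_i^*$ is completely mixed in the tree $\Gamma^0$ of on-path nodes, so it lies in the relative interior of $X_i$. For $S'\subseteq S_j^0$, let $V(S')$ be the space of signed measures on $S'$ with zero plan. The *full plan* of a measure on $S_i$ lists the weight of the strategies that allow $z$ for every $z\in Z$.

**Lemma 1.** *The maximum over a class of any linear function of full plans is a linear function of the plan of that class. Consequently:*

*(i) $B_j(\tau)$ is the set of maximizers of $u_j(\cdot,\tau)$ on $Y_j$.*

*(ii) If every member of $S'$ answers $\tau$, then $u_j(\cdot,\tau)$ vanishes on $V(S')$.*

*(iii) If $i$ is tempted, then in any $y\in Y_j$ each strategy can be replaced by a member of its class so that some deviation has negative cost.*

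*Proof.* Consider a terminal node allowed by some conforming strategy. By perfect recall, the player's actions on the way to it consist of an initial sequence $q$ of on-path actions, followed by actions at off-path information sets. Group the nodes by $q$. Different groups involve disjoint off-path information sets, so they can be maximized separately. The maximum is therefore a sum over $q$ of a constant times the indicator that the class plays $q$.

Each indicator is linear in the plan. It is either a coordinate of the plan or the sum of the indicators of the on-path extensions of $q$ at a later on-path information set. Statements (i) and (ii) follow by applying this to $u_j(\cdot,\tau)$, and (iii) by applying it to $u_i(d,\cdot)$. ∎

Let $e_i(z)=1$ if, on the way to $z$, player $i$ takes an off-path action at an on-path information set, and let $e_i(z)=0$ otherwise. Define $u_i^\beta=u_i+\beta e_i$. This bonus does not affect a player who conforms. Against $Y_j$, a deviation $d$ collects it with a probability $e_i(d)>0$ that depends only on $d$ and $x_j^*$.

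**Lemma 2.** *For almost all $u$ there are finitely many Nash outcomes, and each has the following properties for some $\kappa_0>0$.*

*(G1) The bilinear forms that $u_1$ and $u_2$ induce on $V_1\times V_2$ are nondegenerate.*

*(G2) If $y\in B_j(\tau)$ and no deviation has negative cost at $y$, then $c_i(\tau,y)\ge\kappa_0|\tau|$.*

*(G3) For each $d\in D_i$, the minimum of $c_i(d,\cdot)$ on any nonempty set $Y_j\cap\Delta(S')$ is not zero. If $i$ is not tempted, all her costs are at least $\kappa_0$.*

*(G4) Suppose $\tau\gg0$, $y\in B_j(\tau)$, $y'\in Y_j$, and $u_j(y,d)=u_j(y',d)$ for all $d\in D_i$. Then $c_i(\cdot,y)=c_i(\cdot,y')$.*

*(G5) For all small $\beta>0$, $P$ is stable under $u^\beta$ if and only if it is stable under $u$, and likewise for perfection. Also, under $u^\beta$, the set of pairs consisting of $\eta\in\operatorname{int}\Omega_1$ and the full plans of an $\eta$-equilibrium has dimension at most $|S_1|+|S_2|$.*

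*Proof.* The argument uses semialgebraic geometry in the manner of Blume and Zame (1994). There are finitely many possible supports, so fix $Z^0$. This fixes $S_i^0$, $D_i$, $X_i$, $V_i$, and the function $e_i$ on $Z$.

*(G1).* A tree with perfect recall has finitely many Nash outcomes for almost all payoffs (Kreps and Wilson (1982), Govindan and Wilson (2001)). Apply this to $\Gamma$ and $\Gamma^0$. If $u_i(\cdot,\Delta)$ vanished on $V_i$ for some nonzero $\Delta\in V_j$, then the pairs $(x_i^*,x_j^*+t\Delta)$ with $t$ small would be equilibria of $\Gamma^0$ with distinct outcomes. So each of $V_1,V_2$ injects into the dual of the other, which gives (G1).

By (G1), the indifference conditions determine $P$ as a semialgebraic function of the payoffs on $Z^0$. The bonus does not change these payoffs. Along a line $\beta\mapsto u^\beta$, a semialgebraic property of $(u,P)$ changes its truth value at only finitely many points. Fubini's theorem therefore gives:

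$(\ast)$ For each semialgebraic property and almost all $u$, the property has the same truth value at $(u^\beta,P)$ as at $(u,P)$ for all small $|\beta|$.

*(G2).* By compactness, it suffices to rule out the following property for each nonempty $D'\subseteq D_i$ and each $S'\subseteq S_j^0$: there are $\tau$ with support $D'$ and $y\in B_j(\tau)$ with support $S'$ such that all of $D'$ has zero cost at $y$.

Fix the payoffs on $Z^0$, and hence $P$. For a vector $v$ of payoffs on $Z\setminus Z^0$, let $L_v:V(S')\to\mathbb R^{D'}$ send $\Delta$ to the expected values of $v$ at the profiles $(d,\Delta)$. Payoffs on $Z^0$ would not contribute, because $\Delta$ has zero plan. Let $\mathcal A$ be the set of $v$ for which $(e_i(d))_{d\in D'}$ is in the image of $L_v$. Membership is an equality between the ranks of two matrices whose entries are affine in $v$. Both ranks are constant outside a null set, so either $\mathcal A$ or its complement is null.

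Suppose the property holds at $u$. By $(\ast)$ it also holds at some $u^\beta$ with $\beta\ne0$, with some $y'$ in place of $y$. Then $u_i(d,y-y')=\beta e_i(d)$ on $D'$, so $u_i\in\mathcal A$. By Lemma 1(ii), $\tau$ is orthogonal to the image of $L_{u_j}$. Since $\sum_d\tau(d)e_i(d)>0$, it follows that $u_j\notin\mathcal A$. The set of such pairs $(u_i,u_j)$ is null.

*(G3).* The bonus lowers the minimum by $\beta e_i(d)$, so the minimum is zero for at most one $\beta$ on each line. The second statement follows after lowering $\kappa_0$.

*(G4).* Given $S'$, let $\hat V$ be the quotient of $V(S')$ by the measures whose full plan vanishes at every node allowed by some deviation of $i$. Consider the map $(\tau,u_j)\mapsto u_j(\cdot,\tau)\in\hat V^*$. For each $\tau\gg0$ it is linear and onto in $u_j$. By the transversality theorem, for almost all $u_j$ zero is a regular value of $\tau\mapsto u_j(\cdot,\tau)$ on $\{\tau\gg0\}$. This map is linear, so if it has a zero there, it is onto.

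Now take $\tau,y,y'$ as in (G4), and let $S'$ be the union of the supports of $y$ and $y'$. By Lemma 1(i), $y'\in B_j(\tau)$. By Lemma 1(ii), $\tau$ is a zero of the map. So the functionals $u_j(\cdot,d)$ span $\hat V^*$, and $y-y'$ is zero in $\hat V$. Hence the costs agree.

*(G5).* Perfection is a semialgebraic property, and so is stability. To see the latter, note that essentiality depends only on the homeomorphism type of $\Omega_\varepsilon\times\Sigma$ with the marked subsets $\partial\Omega_\varepsilon\times\Sigma$ and $E$. By Hardt's theorem (Bochnak, Coste, and Roy (1998), Theorem 9.3.2), this type is constant on each piece of a finite semialgebraic partition of the parameters $(u,P,r,\varepsilon)$.

The dimension bound is also semialgebraic, so by $(\ast)$ it suffices to prove it for almost all $u$. In an $\eta$-equilibrium $\sigma$, the full plan of $(\sigma_i-\eta_i)/(1-|\eta_i|)$ lies in the relative interior of some face $F_i$ of the polytope of full plans, and $u_i(\cdot,\sigma_j)$ is constant on $F_i$. When $\eta\gg0$, the strategy $\sigma_j$ allows every node, so this imposes $\dim F_i$ independent linear conditions on $u_i$. These offset the $\dim F_i$ dimensions of the choice of plan. The set of payoffs, trembles, and equilibrium full plans thus has dimension at most $2|Z|+|S_1|+|S_2|$, and almost all of its fibers over $u$ satisfy the bound. ∎

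### A.2 The Aggregate Responses of Patient Insiders

This subsection treats menu games and bystander games together, and does not use (G1)–(G5). Fix regular priors and a Nash outcome $P$. In a menu game, $P$ is the outcome used to build the game.

Call the pure strategies of the presentation *actions*, identifying those that differ only at information sets they preclude. An insider's action is **routine** if it is a conforming strategy played plain, and **open** otherwise. In a menu game the second mover always plays plain. There, the label of a routine action is its class, and the label of an open action is the action itself.

In the bystander game, a match is **quiet** if both bystanders point to $P$, **stray** if both point to the same other outcome, and **loud** otherwise. In a menu game, every match is quiet for the first mover and loud for the second. Both games then have the following features.

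- An insider always sees the bystanders' actions.
- If the match is quiet and her action is routine, she sees only her opponent's label. In every other match that is not stray she sees his action, and we call the match *informative*.
- The payoff of a routine action depends on the opponent's action only through its label.

An action is **revealing** if it shows the opponent's action in every match. All probes are revealing. In a menu game, so are all open actions and all actions of the second mover.

**Beliefs.** Write $h=1-\gamma$ and $H=1/(1-\delta)$, and let $R$ bound the difference between any two payoffs of an insider. Consider an insider who faces a profile $\pi$. Her history is *clean* if it has no stray match. At age $t$, let $N_t$ be her number of informative matches and $\mathbb E_t$ her posterior expectation over the others' mixed actions $\theta$. Let $\mathrm{err}_t=\mathbb E_t|\theta-\pi_{-i}|$. Let $\mathrm{err}^0_t$ be the same quantity for the probabilities of labels and of bystander actions only.

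By the aggregation property of Dirichlet distributions, her prior is within constant multiples of a product of Dirichlet distributions with the following factors: one for the labels, one for the actions within each label, and one for each bystander. The likelihood of a clean history is multinomial in these factors. So the posterior is within fixed constant multiples of the updated product. If a factor has been observed $N\ge1$ times and $N_a$ of the observations equal $a$, the Dirichlet mean and variance give
$$\mathbb E_t|\theta_a-N_a/N|\le C\sqrt{N_a+1}/N.\tag{1}$$
Here and below, $C$ is a constant that may change from line to line. It follows that for each $\nu>0$,
$$\mathbb E[\mathrm{err}^0_t;\text{ clean}]\le C/\sqrt t,\qquad \Pr(\exists t:\text{ clean},\ N_t\ge m,\ \mathrm{err}_t>\nu)\le C_\nu e^{-c_\nu m}.\tag{2}$$
The constants are positive and do not depend on $\pi$ or on the policy.

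To verify the second bound, note that whether a match is informative is independent of the opponent's current action. So the actions seen in informative matches are i.i.d. Fix a small $\nu'>0$. By Hoeffding's inequality, outside an event whose probability is exponentially small in $m$, all empirical frequencies based on at least $m$ matches, or on at least $m$ informative matches, are within $\nu'$ of the truth. A label with probability at least $\sqrt{\nu'}$ then has at least $m\sqrt{\nu'}/2$ informative observations, with conditional frequencies accurate to $O(\sqrt{\nu'})$. The other labels contribute $O(\sqrt{\nu'}+m^{-1/2})$ to $\mathrm{err}_t$. Apply (1) with $\nu'$ small and $m$ large, and absorb smaller $m$ into $C_\nu$.

For each $\delta$, choose an integer $T\ge H^4$ such that the second bound in (2), with $\nu=H^{-2}$ and $m=T$, is at most $1/H$. The same $T$ can serve for both insiders and all of the finitely many $P$ that we use. A sequence $(\delta_n,\gamma_n)$ is **fast** if $\delta_n\to1$ and $h\le1/(HT)$ along it. Every patiently stable profile is the limit of steady states along a fast sequence. We usually drop the index $n$ from $h$, $H$, and $T$.

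Let $\mathrm{dev}_i(\pi)$ be the restriction of $f_i(\pi)$ to $D_i$. The next lemma does not assume that the profiles are steady states.

**Lemma 3.** *Along a fast sequence, let $\pi^n\to\pi$ and $\hat\pi^n=\mathscr R^{\delta_n,\gamma_n}(\pi^n)\to\hat\pi$. Suppose that under $\pi^n$ each bystander, if there are any, points to an outcome other than $P$ with probability $O(h)$. Then for each insider $i$:*

*(a) $\hat\pi_i$ is a best reply to $\pi_{-i}$.*

*(b) Suppose $i$ is tempted, $f_j(\pi)\in Y_j$, and $i$'s matches are quiet with probability $1-O(h)$. Then $\hat\pi^n_i(\text{open})/h\to\infty$. Any open action that does strictly worse against $\pi_{-i}$ than some revealing action has probability $O(h)$ under $\hat\pi_i^n$.*

*(c) Suppose $\mu_n=\pi_i^n(\text{open})$ satisfies $\mu_n/h\to\infty$, and $\mathrm{dev}_i(\pi^n)/\mu_n\to\tau$. Then every conforming strategy that $\hat\pi_j$ plays plain answers $\tau$. In the bystander game, so does every conforming strategy that it uses as the base of a probe.*

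*Proof.* Step 2 adapts the option value argument of Fudenberg and Levine (1993). Step 5 follows the approach to rare events in Fudenberg, He, and Imhof (2017) and Fudenberg and He (2018).

*Step 1: Stray matches.* A match is stray with probability $O(h^2)$, so the population share with an unclean history is $O(h)$. Let $q_t$ be the agent's subjective probability that her next match is stray. After a clean history, comparison with the Dirichlet product gives $q_t\le C(n_3+1)(n_4+1)/t^2$. Here $n_3$ and $n_4$ count the times each bystander pointed to an outcome other than $P$. The counts are independent, so $\mathbb E[q_t;\text{ clean}]\le C(h+1/t)^2$. For a randomly drawn agent, $ht$ is bounded away from zero in probability. Since $hH\to0$, we get $Hq_t=o_p(h)$.

Suppose that action $a'$ shows everything that $a$ shows, except in stray matches. If the agent chooses $a$, then
$$\mathbb E_tu_i(a,\theta)\ge\mathbb E_tu_i(a',\theta)-RHq_t,\tag{3}$$
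because she could play $a'$ and, unless the match is stray, continue as if she had played $a$. If $a'$ is revealing, the last term can be dropped.

*Step 2: Experiments.* Suppose some $\theta'$ with the same label and bystander probabilities as $\pi$ makes a plain strategy strictly better than every routine action. We claim that for every $K$, with probability tending to one, the history at age $T$ is clean and $N_T>K$.

Call a history *good* if it is clean, $N_t\le K$, and $\mathrm{err}^0_t\le H^{-3/2}$. At a good history, the within-label Dirichlet factors have at most $K$ observations, and the other factors are concentrated near their values under $\pi$. So for large $n$, any fixed neighborhood of $\theta'$ has posterior probability bounded away from zero.

Let $\bar U$ be the posterior expectation of the highest payoff available against $\theta$. Let $U^0$ be the same expectation when only routine actions are allowed. There is then a constant $p>0$, independent of $n$, such that $\bar U\ge U^0+4Rp$ at all good histories once $n$ is large.

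The agent could take a revealing action $\lceil\sqrt H\rceil$ times and afterwards best respond to her sample. Against every $\theta$ this has normalized discounted loss $o(1)$, uniformly in $\theta$. So her optimal value is at least $U^0+3Rp$ for large $n$.

Let $L=\lceil H\log(1/p)\rceil$, so that $(\delta\gamma)^L\le p$. Let $F$ be the event that during the next $L$ periods she takes an open action or has a match that is not quiet. Her value is at most $U^0+R(\Pr_t(F)+p)$, so she assigns $F$ probability at least $2p$. Whether $F$ occurs is determined by the next $L$ labels and bystander actions. Their subjective and true distributions differ in total variation by at most $L\,\mathrm{err}^0_t\to0$. Hence $F$ has true conditional probability at least $p$ for large $n$.

Now take $J$ consecutive blocks of length $L$, starting at age $\lceil T/2\rceil$. For fixed $J$ and large $n$ they end before age $T$. By (2), with probability tending to one the history is clean until age $T$ and $\mathrm{err}^0_t\le H^{-3/2}$ at the start of every block. On a clean history, each occurrence of $F$ raises $N_t$. The upper limit of the probability that $N_T\le K$ is therefore at most $\Pr(\mathrm{Bin}(J,p)\le K)$. Letting $J\to\infty$ proves the claim.

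*Step 3: Proof of (a).* Suppose $\hat\pi_i(a)>0$, and first let $a$ be open. In one lifetime an agent takes at most $T$ open actions at clean histories with $N_t<T$, so such choices have population share at most $hT\to0$. By the choice of $T$, for large $n$ some agent who plays $a$ has $\mathrm{err}_t\le H^{-2}$.

Let $u^*$ be the best payoff against $\pi^n_{-i}$. Always playing a true best reply is worth at least $u^*-C\,\mathrm{err}_t$ to this agent. Her policy is worth at most
$$(1-\delta\gamma)u_i(a,\pi^n_{-i})+\delta\gamma u^*+C\,\mathrm{err}_t.$$
Hence $u^*-u_i(a,\pi^n_{-i})\le2CH\,\mathrm{err}_t\to0$.

Next let $a$ be routine. All routine actions give the same feedback outside stray matches. So (2), (3), and Step 1 show that $a$ is best among routine actions against $\pi_{-i}$. If $a$ is not a best reply, some plain deviation $d$ is strictly better than all routine actions, and Step 2 applies with $\theta'=\pi_{-i}$. Almost all agents are older than $T$, so (2) gives $\mathrm{err}_t\to0$ in probability. Then (3) with $a'=d$ gives $\hat\pi_i(a)=0$, a contradiction.

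*Step 4: Proof of (b).* By Lemma 1(iii), Step 2 applies. With probability tending to one, the first $T$ matches are all quiet, so informative matches come only from open actions. Since $\gamma^T\to1$, we get $\liminf\hat\pi_i^n(\text{open})/h\ge K$ for every $K$.

Suppose the open action $a$ does strictly worse than a revealing action. By (3), there is $\nu>0$ such that for large $n$ it is chosen only when $\mathrm{err}_t>\nu$. When an agent with a clean history takes her $m$th open action, $N_t\ge m-1$. So by (2) and Step 1,
$$\hat\pi_i^n(a)\le h\sum_{m\ge0}C_\nu e^{-c_\nu m}+O(h)=O(h).$$

*Step 5: Proof of (c).* The vector $\mathrm{dev}_i(\theta)$ is a sum over the labels $\ell$ of open actions. Each term is $\theta(\ell)$ times an affine function of a bystander's mixed action. For an agent in role $j$, this gives
$$\mathbb E_t|\mathrm{dev}_i(\theta)-\mathrm{dev}_i(\pi^n)|\le C\sum_{\ell}\mathbb E_t|\theta(\ell)-\pi^n_i(\ell)|+C\mu_n\,\mathrm{err}^0_t.$$
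By (1) and (2), the mean of the right side over clean histories of age $t$ is at most $C(\sqrt{t\mu_n+1}/t+\mu_n/\sqrt t)$. For a randomly drawn agent $t\mu_n\to\infty$ in probability, so the error is $o_p(\mu_n)$.

Suppose $s$ and $s'$ are in the same class and $u_j(s'-s,\tau)>0$. Replacing $s$ by $s'$, whether played plain or as a base, leaves feedback unchanged outside stray matches. It raises the payoff against $\theta$ by $u_j(s'-s,\mathrm{dev}_i(\theta))$ times a weight between $1/2$ and $1$. The perceived gain is thus at least
$$\tfrac12\mu_nu_j(s'-s,\tau)-o_p(\mu_n).$$
This exceeds $RHq_t=o_p(h)$ with probability tending to one, so by (3) the share using $s$ vanishes. ∎

### A.3 Proofs of Claim 1 and Proposition 1

*Proof of Claim 1.* The four-row game is the menu game for the outcome **Out** with the single probe **Try**. By Lemma 3(a), a patiently stable outcome is a Nash outcome, so it is **Out** or (**In2**, **L**). Suppose it is **Out**. Player 1 is tempted, and **In1** is strictly worse than **Try**. By Lemma 3(b), part (c) applies along a subsequence, with $\tau$ a positive multiple of **In2**. So player 2 plays **L** in the limit, and **Out** is not a best reply. ∎

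*Proof of Proposition 1.* Let the payoffs satisfy Lemma 2. Suppose that in each menu game for $P$, some regular priors make $P$ patiently stable. We show that $P$ passes the deletion test.

In a game reached by deletions, let primes denote the objects of Section 4.3 formed from the surviving strategies. A *complete menu* for $i$ is a finite set of nonzero vectors in $\mathbb R_+^{D_i'}$ that includes a positive multiple of each $d\in D_i'$. A *solution* for the menu $M$ is a pair $(\tau,y)$ such that
$$y\in B_j'(\tau),\qquad \tau\text{ minimizes }c_i(\cdot,y)\text{ on }\operatorname{conv}M,\qquad c_i(\tau,y)\ge\kappa_0|\tau|.$$
Player $i$ is *content* if all her surviving deviations have positive cost throughout $Y_j'$. We prove the following by induction on the number of deletions:

(I) Every class has a surviving member, and for each player, either she is content or each of her complete menus has a solution.

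At a solution all surviving deviations have positive cost. So (I) yields an equilibrium with outcome $P$ in which all surviving deviations have positive cost, which proves the proposition.

*The initial game.* A player who is not tempted is content by (G3). Let $i$ be tempted and let $M$ be a complete menu. After rescaling, we may assume $|m|<1$ on $M$. In the menu game, take steady states along a fast sequence that converge to a profile $\pi$ with outcome $P$, and let $y=f_j(\pi)$.

By Lemma 3(a), no cost is negative at $y$. By Lemma 3(b), along a subsequence $\mathrm{dev}_i(\pi^n)/\mu_n$ converges to a convex combination $\tau$ of the cheapest elements of $M\cup D_i$. By Lemma 3(c), $y\in B_j(\tau)$. Then (G2) gives $c_i(\tau,y)\ge\kappa_0|\tau|>0$. Each $d\in D_i$ therefore costs strictly more than its multiple in $M$, and $(\tau,y)$ is a solution.

Deletions that leave every class nonempty keep a content player content. There are two kinds of deletion to check.

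*Deleting a deviation $s\in D_i'$.* Only $i$'s part of (I) is affected. Suppose she is not content after the deletion, and let $M$ be a complete menu of the smaller game. For each integer $L\ge1$, take a solution $(\tau^L,y^L)$ for $M\cup\{Ls\}$. If $Ls$ is not a cheapest element for some $L$, that pair is a solution for $M$.

Otherwise, for all $L$ and all $m\in M$,
$$0<Lc_i(s,y^L)\le c_i(m,y^L).\tag{4}$$
At a limit point $y$ of $y^L$, no cost is negative and $s$ has cost zero. So $s$ is a best reply in an equilibrium with outcome $P$. It must therefore have been deleted because some mixture $\sigma_i$ of other strategies weakly dominates it.

If $\sigma_i$ uses only conforming strategies, then $c_i(s,\cdot)$ has minimum zero on $Y_j'$, contrary to (G3). If $\sigma_i(d)>0$ for some deviation $d$, then $c_i(s,y^L)\ge\sigma_i(d)c_i(d,y^L)$. For large $L$ this contradicts (4), applied to the multiple of $d$ in $M$.

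*Deleting a conforming strategy $s$ of player $j$.* This strategy is a best reply in the equilibrium given by (I), so it must be weakly dominated by some $\sigma_j$. All of $j$'s deviations have positive cost in that equilibrium, so $\sigma_j$ uses only conforming strategies.

Every class of $i$ survives, so $u_j(\sigma_j-s,\cdot)$ is nonnegative on $X_i$. It is zero at the relatively interior point $x_i^*$, and hence on all of $X_i$. By (G1), $\sigma_j$ and $s$ have the same plan. Plans of pure strategies are 0–1 vectors, so $\sigma_j$ is supported on the class of $s$. This class therefore survives. Also, the dominance must be strict against some deviation of $i$, so no element of $B_j'(\tau)$ uses $s$ when $\tau\gg0$.

Only $i$'s menus remain to be checked. Suppose she is not content. Let $M$ be a complete menu, and let $m_d\in M$ be a multiple of $d$. With $\mathbf 1$ the vector of ones, take a solution $(\tau^\nu,y^\nu)$ in the game before the deletion for the menu
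$$\{m+\nu\mathbf 1:m\in M\}\cup\{2m_d:d\in D_i'\}.$$
Its least cost $c^*$ is at least $\kappa_0\min_{m\in M}|m|$. If $2m_d$ were cheapest, then $m_d+\nu\mathbf 1$ would cost $c^*/2+O(\nu)$, which is impossible for small $\nu>0$. So $\tau^\nu\in\operatorname{conv}M+\nu\mathbf 1$. This vector is strictly positive, so $y^\nu$ does not use $s$. Any limit point as $\nu\to0$ is a solution for $M$ in the smaller game. ∎

### A.4 Trembles That Remove an Unstable Outcome

Assume from now on that the payoffs satisfy Lemma 2.

**Lemma 4.** *Let $P$ be a Nash outcome that is not stable. There exist a number $\rho_P>0$, a compact convex set $W_P$, a continuous map $\tau_i^P:W_P\to\Delta(D_i)$ for each $i$ with $D_i\neq\emptyset$, and a correspondence $\Psi_P$ from $Y_1\times Y_2\times W_P$ to $W_P$ with closed graph and nonempty convex values, such that no pair $(\sigma,w)$ satisfies all of the following.*

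*(i) $\sigma$ is a Nash equilibrium with outcome $P$.*

*(ii) $w\in\Psi_P(\sigma,w)$.*

*(iii) For each tempted $i$, $\sigma_j\in B_j(\zeta_i)$ for some convex combination $\zeta_i$ of $\tau_i^P(w)$ and the deviations whose cost at $\sigma_j$ is at most $\rho_P$.*

*Proof.* Choose $\beta\in(0,\kappa_0/4)$ as in (G5). Choose $\rho_P\in(0,\beta/2]$ with $2\rho_P\le\beta e_i(d)$ for all $i$ and $d$. Since $P$ is not stable under $u^\beta$ and essentiality is semialgebraic, there is $r>0$ such that the projection from $E$, formed with payoffs $u^\beta$, is inessential for all small $\varepsilon$. Next choose $\kappa>0$ small enough for the estimates below. Finally choose such an $\varepsilon$ with $\varepsilon\le\kappa$ and $R\varepsilon\le\beta\kappa$.

*Step 1: A tremble rule with no equilibrium.* We construct a continuous map $\varphi:\Omega_\varepsilon\times\Sigma\to\operatorname{int}\Omega_\varepsilon$ such that
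$$\varphi(\eta,\xi)\ne\eta\quad\text{for all }(\eta,\xi)\in E.\tag{5}$$
The passage from cohomology to homotopy for generic payoffs is an idea of Govindan and Wilson (2007).

Let $\hat E$ be the image of $E$ when strategies are replaced by their full plans. The map $E\to\hat E$ has convex fibers, so by the Vietoris–Begle theorem it induces an isomorphism in relative cohomology. The projection from $\hat E$ is therefore inessential too. The pair $(\hat E,\partial\hat E)$ is compact and semialgebraic, hence triangulable. By (G5), $\dim(\hat E\setminus\partial\hat E)\le\dim\Omega_\varepsilon$.

We use Hopf's extension theorem (Spanier (1966), Section 8.1). Let $(A,A')$ be a compact polyhedral pair with $\dim(A\setminus A')\le n$, where $n\ge2$. A map from $A'$ to the $(n-1)$-sphere extends over $A$ if the coboundary of the pulled-back generator vanishes in $H^n(A,A';\mathbb Z)$. Here that class is the image of the generator of the top cohomology of $(\Omega_\varepsilon,\partial\Omega_\varepsilon)$, which is zero. So the projection on $\partial\hat E$ extends to a map $\varphi_0:\hat E\to\partial\Omega_\varepsilon$.

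Identify $\Omega_\varepsilon$ with a unit ball. The map $-\varphi_0$ never agrees with the projection. Indeed, agreement could occur only on $\partial\hat E$, where the two maps are antipodal. By compactness, the same holds for $-t\varphi_0$ for some $t\in(0,1)$. Extend this map by Tietze's theorem, keeping its values in the ball of radius $t$, and compose with the passage to full plans. This gives (5).

*Step 2: The correspondence.* Let $\Omega'$ be the convex hull of the image of $\varphi$. A point $w\in W_P$ consists of

- a tremble $\eta\in\Omega'$;
- for each $i$, a vector $m_i\in\mathbb R_+^{D_i}$ with $|m_i|\le\kappa$;
- for each $i$, strategies $y_i\in Y_i$ and $\xi_i\in\Sigma_i$.

Here $\xi$ is the simulated profile, and $m_i$ lists its voluntary deviations. Let $\tilde\tau_i=\eta_i|_{D_i}+m_i$, and let $\tau_i^P(w)=\tilde\tau_i/|\tilde\tau_i|$ when $D_i\neq\emptyset$. Define
$$\mathrm{gain}_i(d)=u_i^\beta(d,\xi_j)-\max_{s\in S_i^0}u_i(s,\xi_j).$$
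Let $\Psi_P(\sigma,w)$ consist of the points $w'\in W_P$ that satisfy the following for each $i$.

1. $\eta'=\varphi(\eta,\xi)$.
2. $m_i'$ maximizes $\sum_dm(d)\,\mathrm{gain}_i(d)$ subject to $m\ge0$ and $|m|\le\kappa$.
3. $y_j'=\sigma_j$ if $i$ is tempted, and $y_j'\in B_j(\tilde\tau_i)$ otherwise.
4. $\xi_i'=\eta_i+m_i+(1-\sqrt\kappa)y_i+\nu_i$ for some nonnegative measure $\nu_i$ on the conforming strategies that answer $\tilde\tau_j$, and all classes of $j$ have the same maximal payoff against $\xi_i'$.

Which member of a class is best against $\xi_i'$ depends only on $\tilde\tau_i$. So condition 4 is linear in $\nu_i$, and the values of $\Psi_P$ are convex. The graph is closed, and conditions 1–3 can clearly be met.

For condition 4, the mass of $\nu_i$ must be $\sqrt\kappa-|\eta_i|-|m_i|$, which is at least $\sqrt\kappa-2\kappa$. Suppose $\nu_i/|\nu_i|$ has plan $x\in X_i$. By Lemma 1, the maximal payoff of a class of $j$ with plan $x'$ is
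$$(1-\sqrt\kappa)v_j+|\nu_i|\,u_j(x',x)+l(x'),$$
where $l$ is linear, does not depend on $x$, and has values of size $O(\kappa)$ on $X_j$. By (G1), this expression is constant in $x'$ for some $x\in x_i^*+V_i$ within $O(\sqrt\kappa)$ of $x_i^*$. For small $\kappa$ this $x$ lies in $X_i$. Write it as a mixture of classes, and represent each class by a member that answers $\tilde\tau_j$. This gives a suitable $\nu_i$.

*Step 3: The contradiction.* Suppose $(\sigma,w)$ satisfies (i)–(iii). Then $|\xi_j-y_j|\le2\sqrt\kappa$ for both $j$. For small $\kappa$, it follows that $|o(\xi)-P|\le r$ and
$$\big|\mathrm{gain}_i(d)-\beta e_i(d)+c_i(d,y_j)\big|<\rho_P.\tag{6}$$

We claim that no gain is positive. If $i$ is not tempted, this follows from (G3) and (6). Suppose $i$ is tempted, so that $y_j=\sigma_j$, and suppose some gain is positive. Then $|m_i|=\kappa$, and by (6) each deviation used by $m_i$ costs at most $2\beta$. So $\tau_i^P(w)$ costs at most $(2\beta\kappa+R\varepsilon)/\kappa\le3\beta$. Hence $c_i(\zeta_i,\sigma_j)\le3\beta<\kappa_0$, contrary to (G2).

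For tempted $i$, (6) now shows that every deviation costs more than $\rho_P$, so $\zeta_i=\tau_i^P(w)$. Thus $y_j\in B_j(\tilde\tau_i)$ whether or not $i$ is tempted.

By condition 4, each strategy used by $y_i$ or $\nu_i$ is then best against $\xi_j$ among conforming strategies. No gain is positive, and $m_i$ uses only deviations with zero gain. Therefore $\xi$ is an $\eta$-equilibrium under $u^\beta$, and $(\eta,\xi)\in E$. Condition 1 now contradicts (5). ∎

### A.5 Proof of Proposition 2

**The parameters.** Let $W$ be the product of the sets $W_P$ over the Nash outcomes $P\notin\mathcal O$, or a single point if there are none. Let $k=(\sigma,w)$ be a grid point. For each such $P$, let the $P$-component of $\psi(k)$ be any element of $\Psi_P(\sigma^P,w_P)$, where $\sigma^P$ is the point of $Y_1\times Y_2$ nearest to $\sigma$. If $k$ points to $P\notin\mathcal O$, set $\tau_i(k)=\tau_i^P(w_P)$.

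Now let $P\in\mathcal O$. By (G5), it is the outcome of a perfect equilibrium $y^*$ under some $u^\beta$ with $\beta>0$. So under $u$, every deviation has positive cost at $y^*$. Each $y_j^*$ is a best reply to a completely mixed strategy, so $y_j^*\in B_j(\tau_i^*)$ for some $\tau_i^*\gg0$. Write $U_j\sigma_j=(u_j(\sigma_j,d))_{d\in D_i}$. If $k=(\sigma,w)$ points to $P$, let $\tau_i(k)$ be the normalization of
$$\tau_i^*+U_j(y_j^*-\sigma_j),\tag{7}$$
where $\tau_i^*$ is scaled up enough to make this vector strictly positive for all $\sigma_j\in\Sigma_j$. Choose $\rho_P>0$ so that $2\rho_P$ is below both $\kappa_0$ and all the costs at $y^*$.

Write $b(\pi)=(b(\pi_1),b(\pi_2))\in\Sigma$ for the distributions of the insiders' bases. Choose $\lambda$ small enough that $|o(f(\pi))-o(b(\pi))|\le r_0/2$ for all $\pi$, and that $\lambda R<(1-\lambda)\rho_P$ for all Nash outcomes $P$. The second inequality has the following consequence.

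$(\dagger)$ Suppose the bystanders point to $P$, $f_j(\pi)\in Y_j$, and no cost is negative at $f_j(\pi)$. Then any action whose base is a deviation costing at least $\rho_P$ does strictly worse than a probe with a conforming base.

The mesh $\omega$ is chosen last. We require that profiles within $4\omega$ of each other have outcomes within $r_0/2$. Steps 2 and 3 impose further upper bounds on $\omega$, none of which depends on the priors or policies.

**Step 1: The bystanders.** Along a fast sequence, let $\pi^n\to\pi$, and suppose that the bystanders' components of $\pi^n$ are their aggregate responses to $\pi^n$. Let
$$k^*=\Big(b(\pi),\ \sum_k\pi_4(k)\psi(k)\Big).$$
We claim that both bystanders choose points within $4\omega$ of $k^*$ with probability $1-O(h)$.

Bystanders observe everything, so they act myopically. Each chooses a grid point nearest to the posterior mean of the quantity it is paid to match. By (1) and Hoeffding's inequality, at age $t$ this posterior mean is more than $\omega/2$ from the true mean with probability at most $Ce^{-ct}$. Such agents have population share $O(h)$. So for large $n$, bystander 3 chooses within $2\omega$ of $k^*$ with probability $1-O(h)$. The mean of $k_3$ is then within $2\omega+O(h)$ of $k^*$, and the claim follows for bystander 4.

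**Step 2: Every patiently stable outcome is in $\mathcal O$.** Let $\pi$ be the limit of steady states $\pi^n$ along a fast sequence. Let $P$ be a Nash outcome nearest to $o(b(\pi))$. All other Nash outcomes are more than $2r_0$ from $o(b(\pi))$, so by Step 1 the hypothesis of Lemma 3 holds.

By Lemma 3(a), $\sigma=f(\pi)$ is a Nash equilibrium of $\Gamma$. Its outcome is within $r_0/2$ of $o(b(\pi))$, so that outcome is $P$. By Step 1 again, matches are quiet with probability $1-O(h)$. If $D_i\ne\emptyset$, then $\pi_i$ does not probe, since probes would produce deviations. If $D_i=\emptyset$, probes stand for their bases. In both cases $\sigma_i=b(\pi_i)$.

Suppose $P\notin\mathcal O$, and let $\bar\tau_i$ be the mean of $\tau_i(k_{i+2})$ under $\pi$. For each tempted $i$, Lemma 3(b) and $(\dagger)$ show that actions whose base costs more than $\rho_P$ make up a vanishing fraction of the open actions. So along a subsequence, $\mathrm{dev}_i(\pi^n)/\mu_n$ converges to a vector of norm at least $\lambda$. Its normalization $\zeta_i$ is a convex combination of $\bar\tau_i$ and the deviations costing at most $\rho_P$. By Lemma 3(c), $\sigma_j\in B_j(\zeta_i)$.

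Write $k^*=(\sigma,w)$. By Step 1, $w$ is an average of values of $\psi$ at grid points within $4\omega$ of $(\sigma,w)$, and $\bar\tau_i$ is an average of values of $\tau_i$ at such points.

Suppose this happens for a sequence of meshes $\omega\to0$, with any regular priors and optimal policies for each. Pass to a subsequence along which $P$ is constant and $\sigma$, $w$, and the $\zeta_i$ converge. The correspondence $\Psi_P$ is upper hemicontinuous with compact convex values, so the limit satisfies $w_P\in\Psi_P(\sigma,w_P)$. Also $\bar\tau_i\to\tau_i^P(w_P)$. The limit therefore satisfies (i)–(iii) of Lemma 4, which is impossible. Hence for all small $\omega$, no outcome outside $\mathcal O$ is patiently stable under any regular priors.

**Step 3: Every outcome in $\mathcal O$ is patiently stable.** Fix $P\in\mathcal O$ and regular priors. As in the proof of Proposition 2 of CFH, we modify the aggregate response to keep play near $P$, and then show that the modification is eventually inactive. Mixing on the path requires an extra adjustment.

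Call an action of $j$ *deviating* if it is open and $D_j\neq\emptyset$. For a signed measure $\Delta$ on $j$'s actions, let the seminorm $\|\Delta\|_j$ be the sum of three terms:

- the norm of its restriction to the deviating actions;
- the norm of the plan of the bases of its restriction to the other actions;
- $\max_{d\in D_i}|u_i(d,b(\Delta))|$ if $i$ is tempted, and zero otherwise.

Regard $y_j^*$ as a mixture of plain actions. If $\|\pi_j-y_j^*\|_j=0$, then $\pi_j$ uses no deviating action, $b(\pi_j)\in Y_j$, and all of $i$'s costs at $b(\pi_j)$ exceed $2\rho_P$. By compactness there is $\alpha_0>0$, independent of $\omega$, such that the following hold whenever $\|\pi_j-y_j^*\|_j\le\alpha_0$ for both insiders:

- $o(b(\pi))$ is within $r_0/2$ of $P$;
- if the bystanders point to $P$, every deviation earns at least $\rho_P$ less than every conforming strategy.

*The modified map.* Fix a small $\alpha>0$ and then a much smaller $\alpha'>0$, both independent of $\omega$. For $p_i\in V_i$ with $\|p_i\|\le\alpha'$, (G1) gives a unique plan $x_j(p_i)\in X_j$ such that
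$$u_i(\Delta,x_j(p_i))=\langle\Delta,p_i\rangle\quad\text{for all }\Delta\in V_i.$$
This plan is affine in $p_i$, and $x_j(0)=x_j^*$. Let $\mathrm{pl}(\pi_j)\in X_j$ be the plan of the bases under $\pi_j$, conditional on a non-deviating action.

Given a profile $\pi$ and vectors $p_1,p_2$, let $\hat\pi=\mathscr R^{\delta,\gamma}(\pi)$. Pull each insider's response toward $y^*$ by setting
$$\tilde\pi_j=y_j^*+t_j(\hat\pi_j-y_j^*),\qquad t_j=\frac{\alpha}{\max\{\alpha,\|\hat\pi_j-y_j^*\|_j\}}.$$
The weights $t_j$ have a lower bound $t_0>0$ that does not depend on $\alpha'$ or $\omega$. Define $(\pi',p')$ as follows.

- The bystanders' components of $\pi'$ are those of $\hat\pi$.
- $\pi_j'$ is the Euclidean-nearest point to $\tilde\pi_j$ among the mixed actions that agree with it on the deviating actions and have conditional plan $x_j(p_i)$.
- $p_i'$ is the nearest point to $p_i+x_i(p_j)-\mathrm{pl}(\tilde\pi_i)$ in the ball of radius $\alpha'$ in $V_i$.

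The set from which $\pi_j'$ is chosen is a nonempty polytope with a fixed constraint matrix. By Hoffman (1952), such a polytope varies in a Lipschitz way with the right-hand sides of its constraints. So the map is continuous, and $\pi_j'$ is within $O(\alpha)$ of $\tilde\pi_j$. For small $\alpha$ this gives $\|\pi_j'-y_j^*\|_j\le\alpha_0$. Brouwer's theorem gives a fixed point for every $(\delta,\gamma)$. At a fixed point,
$$\langle\mathrm{pl}(\tilde\pi_i)-x_i(p_j),\,p_i\rangle\le0,\qquad\text{and}\qquad\mathrm{pl}(\tilde\pi_i)=x_i(p_j)\ \text{ if }\|p_i\|<\alpha'.\tag{8}$$

Take fixed points along any fast sequence. Pass to a subsequence along which all of these objects converge, and write the limits without the index $n$. By Step 1, matches are quiet with probability $1-O(h)$, so Lemma 3 applies.

*Play on the path.* By Lemma 3(a) and the choice of $\alpha_0$, neither $\hat\pi_1$ nor $\hat\pi_2$ uses a deviating action. The same is then true of $\pi_1$ and $\pi_2$. So $i$ faces the plan $x_j(p_i)$, and $\mathrm{pl}(\hat\pi_i)$ maximizes $\langle\cdot,p_i\rangle$ on $X_i$.

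The polytope $X_i$ contains a relative ball of some radius $c>0$ around $x_i^*$. Since $\mathrm{pl}(\tilde\pi_i)=x_i^*+t_i(\mathrm{pl}(\hat\pi_i)-x_i^*)$, we get
$$\langle\mathrm{pl}(\tilde\pi_i)-x_i(p_j),\,p_i\rangle\ge(t_0c-C\alpha')\|p_i\|.$$
For small $\alpha'$, (8) forces $p_1=0$ and $p_2=0$. By the second part of (8), $\pi_i^n=\tilde\pi_i^n$ for large $n$. In the limit, both $b(\pi_i)$ and $b(\hat\pi_i)$ lie in $Y_i$.

*Play off the path.* If $i$ is not tempted, we already have $\|\hat\pi_j-y_j^*\|_j=0$. Suppose $i$ is tempted. For large $n$, the open part of $\pi_i^n$ is $t_i^n$ times that of $\hat\pi_i^n$. By Lemma 3(b) and $(\dagger)$, its mass divided by $h$ tends to infinity, and all but a vanishing fraction of it consists of probes with conforming bases. So Lemma 3(c) gives $y:=b(\hat\pi_j)\in B_j(\bar\tau_i)$, where $\bar\tau_i$ is the mean of $\tau_i(k_{i+2})$ under $\pi$.

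By (7) and Step 1, $\bar\tau_i$ is a positive multiple of $\tau_i^*+U_j(y_j^*-\sigma_j')$ for some $\sigma_j'$ within $4\omega$ of $b(\pi_j)=y_j^*+t_j(y-y_j^*)$. Lemma 1(i) gives $u_j(y-y_j^*,\bar\tau_i)\ge0$ and $u_j(y-y_j^*,\tau_i^*)\le0$. Together these imply
$$\langle U_j(y-y_j^*),\,U_j(\sigma_j'-y_j^*)\rangle\le0,\qquad\text{and hence}\qquad t_0\|U_j(y-y_j^*)\|^2\le C\omega,$$
where $C$ depends only on the payoffs. By (G4), any point of $Y_j$ with the same image under $U_j$ as $y_j^*$ gives $i$ the same costs as $y_j^*$. Since $Y_j$ is compact, it follows that $\|\hat\pi_j-y_j^*\|_j<\alpha$ when $\omega$ is small.

Thus $t_1^n=t_2^n=1$ for large $n$. So $\pi^n=\hat\pi^n$ is a steady state, and its outcome converges to $P$.

This argument applies to every fast sequence. Hence for all $\delta$ close to one and all $\gamma\ge1-1/(HT)$, the fixed points of the modified map are steady states. As $\delta\to1$, their outcomes converge to $P$ uniformly in such $\gamma$. Taking subsequential limits, first in $\gamma$ and then in $\delta$, gives a patiently stable profile with outcome $P$. ∎
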